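# Itinerary validation: a smaller integer program and conditionally matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent announces the routes it may take, and a designer proposes sensors to check the announcement. How much work is needed to confirm that those sensors suffice? How large must an integer linear program (ILP) be to describe all sufficient selections? Consider a world graph with $m$ edges, each triggering boundedly many events, and an itinerary automaton with $q$ states. The ILP of Rahmani, Shell, and O'Kane has $\Theta(q^2m^2)$ constraints. We give a test running in time $\tilde O(qm^2)$ and an exact ILP of size $\tilde O(qm^2)$. In two-way worlds where each sensor covers at most $f$ edges, both bounds fall to $\tilde O(qmf)$.

We then construct tree-shaped worlds showing that these exponents cannot be lowered, under two hypotheses. The time bound assumes the Strong Exponential Time Hypothesis. The size bound, for exact ILPs with polynomially bounded integers, assumes its nonuniform nondeterministic version. For programs made of implications, as the original one is, the size lower bound is unconditional. We also show unconditionally that, with $n$ regions, the shortest undetectable deviation has worst-case length $\Theta(qn^2)$.

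## I. Introduction

Beam and occupancy sensors reveal only part of an agent's motion. Yu and LaValle [2] asked whether their readings are consistent with a story told afterwards. Rahmani, Shell, and O'Kane [1] posed the corresponding design problem, called MSSVI: given an itinerary in advance, select the fewest sensors that always reveal whether it was followed. They proved its decision version NP-complete, gave a polynomial-time test for a proposed selection, and turned that test into an ILP.

Their test and their program both range over pairs of states in the product of the world and the itinerary. This is expensive. In their larger case study, writing down the program took longer than solving it, and they close by suggesting that the program might be improved.

This paper asks how far such an improvement can go. It turns out that pairs of itinerary states are unnecessary, because partitions of the states can replace them. Pairs of edges that share a sensor, however, appear unavoidable. With boundedly many events per edge, our bounds are as follows.

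| | Method of [1] | Upper bound | Lower bound |
|---|---|---|---|
| Any world | $q^2m^2$ | $\tilde O(qm^2)$ | $(qm^2)^{1-\varepsilon}$ |
| Two-way world, at most $f$ edges per sensor | $q^2m^2$ | $\tilde O(qmf)$ | $(qmf)^{1-\varepsilon}$ |
| Telling two itineraries apart | $q^2m^2$ | unchanged | $(q^2m^2)^{1-\varepsilon}$ |

Each entry refers to both testing time and ILP size. The lower bounds use the hypotheses in Section III-C, except for implication programs, where they are unconditional. They hold for every fixed choice of polynomial growth rates of the parameters.

The second row measures the cost of grouping several physical sensors into one choice, a distinctive feature of the model in [1]. Without grouping, the test in a two-way world is nearly linear in the size of the itinerary's transition table.

Section IV develops the characterization by partitions. Section V gives the algorithms and lower bounds, and Section VI gives the ILP. Section VII treats long deviations and pairs of itineraries.

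## II. Related Work

The closest work after [1] is that of Phatak and Shell [3], who add multiple itineraries and privacy constraints. They test discrimination by intersecting two product automata, which again involves pairs of itinerary states. In supervisory control, the condition studied here corresponds to normality [4], and running two copies of a system in parallel is the familiar twin construction [5]. Rohloff, Khuller, and Kortsarz [6] study the approximability of sensor selection. We know of no earlier test or formulation for MSSVI that is subquadratic in $q$, and no earlier lower bound on formulation size.

Several of our tools are borrowed. The merging procedure is Hopcroft and Karp's [7]. Checking consistency by sorting goes back at least to Gurevich and Shelah [8], and Goemans [9] used sorting networks in linear formulations. Dividing the variables of a hard problem among several automata is an established way to prove lower bounds for intersection problems [10], [11]. Related quadratic lower bounds are known for ambiguity [12]. Here a single world and a single itinerary must supply all three parts of the division, and the hard problem is encoded in the sensor selection alone.

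The unconditional bound uses the sunflower argument of Razborov [13] and Alon and Boppana [14]. Implications may form cycles. That method is known to tolerate cycles [15], and we give a full proof of the version we need.

## III. Definitions and Problem Statement

### A. Worlds and itineraries

We use the model of [1].

**Definition 1 (World graph).** A *world graph* $\mathcal G$ is a directed multigraph $(V,E)$ with an initial vertex $v_0$, a set $S$ of sensors with disjoint event sets $Y_s$, and a set $\lambda(e)$ of events on each edge $e$. Sensor $s$ *covers* $e$ if $\lambda(e)\cap Y_s\ne\varnothing$. The world is *two-way* if its edges are paired into *doors*, each consisting of two opposite edges covered by the same sensors.

A *beam* has a single event, produced in either direction. Floor plans with beams and occupancy sensors give two-way worlds.

A *walk* is a path from $v_0$. Paths may repeat vertices and edges. Under a selection $M\subseteq S$, the *observation* of $e$ is $\lambda(e)\cap\bigcup_{s\in M}Y_s$, and $e$ is *silent* if this set is empty. Write $\beta(r,M)$ for the sequence of nonempty observations along $r$.

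**Definition 2 (Certifying selection).** An *itinerary* is a DFA $\mathcal I=(Q,E,\delta,q_0,F)$. Walks $r\in L(\mathcal I)$ and $r'\notin L(\mathcal I)$ form a *confusable pair* if $\beta(r,M)=\beta(r',M)$. The selection $M$ *certifies* $\mathcal I$ if there is no such pair.

The behavior of $\mathcal I$ on words that are not walks is irrelevant. Adding sensors preserves certification, and MSSVI asks for a smallest certifying selection.

> **Decision Problem: Certification (CERT)**
>
> *Input:* A world graph $\mathcal G$, an itinerary $\mathcal I$, and $M\subseteq S$.
>
> *Output:* Yes if $M$ certifies $\mathcal I$; No otherwise.

Put $n=|V|$, $m=|E|$, and $q=|Q|$. Let $f\ge1$ bound the number of edges covered by one sensor. We discard unreachable vertices and unused sensors, so $n\le m+1$. The notation $\tilde O$ hides polylogarithmic factors.

Throughout, each edge carries $O(1)$ events. With $\ell$ events per edge, our running times gain a term $\tilde O(m\ell)$, and the size in Theorem 4 gains $O(m^2\ell)$.

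### B. Formulations

In our ILPs, all variables are integers. Their ranges and all coefficients are bounded by a fixed polynomial in $qm$, and the coefficients are integers too. The *size* of an ILP is its number of nonzero coefficients.

**Definition 3 (Formulation).** A *formulation* for $(\mathcal G,\mathcal I)$ is an ILP in binary variables $u_s$, $s\in S$, and auxiliary variables, whose solutions project exactly onto the certifying selections. It is an *implication formulation* if all variables are binary and every constraint has the form

$$\sum_{a\in A}(1-a)+\sum_{s\in B}u_s+a'\ \ge\ 1,$$

where $A$ is a set of auxiliary variables, $B\subseteq S$, and $a'$ is an auxiliary variable or $0$.

Such a constraint says that if all of $A$ holds and all of $B$ is off, then $a'$ holds. In the program of [1], each variable $b_{e,y}$ or $j_{e,d,y}$ is forced to equal either $0$ or a sensor variable. Substituting for them leaves an implication formulation. It has a constraint for each of the $(qm)^2$ pairs of product transitions.

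### C. Hypotheses

Each hypothesis below states that, for every $\eta>0$, there is an $h$ such that the unsatisfiable $h$-CNF formulas on $\nu$ variables cannot be recognized at cost $O(2^{(1-\eta)\nu})$. The cost is:

- deterministic time, for the Strong Exponential Time Hypothesis (SETH) [16];
- nondeterministic time, for NSETH [17];
- nondeterministic circuit size, for nonuniform NSETH [17].

## IV. Twin Graphs and Itinerary Partitions

We pair the world with itself and leave the itinerary out of the pairing.

**Definition 4 (Twin graph).** The *twin graph* has vertex set $V\times V$ and initial vertex $z_0=(v_0,v_0)$. Its edges are called *moves*. The moves from $(v,v')$ are $(e,e')$, $(e,-)$, and $(-,e')$, where $e$ leaves $v$ and $e'$ leaves $v'$. The symbol $-$ means staying in place, and $\lambda(-)=\varnothing$.

For a move $c$, let $B(c)$ be the set of sensors with an event in the label of exactly one of its two components. The move is *open* if $M\cap B(c)=\varnothing$.

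There are $m^2+2mn=O(m^2)$ moves.

**Lemma 1.** Two walks have the same observation sequence if and only if they are the two projections of a path of open moves from $z_0$.

*Proof.* An open move contributes the same observation, possibly empty, to both projections. Conversely, given walks with equal sequences, pair their non-silent edges in order and let each silent edge move alone. ∎

Call the elements of $U=\{1,2\}\times Q$ *tokens*. Token $(i,p)$ is *accepting* if $p\in F$. A move $c=(e_1,e_2)$ acts on tokens by

$$(i,p)\cdot c=(i,\delta(p,e_i)),\qquad\text{where }\delta(p,-)=p.$$

**Lemma 2.** $M$ certifies $\mathcal I$ if and only if there are equivalence relations $\sim_z$ on $U$, one for each twin vertex $z$, such that:

- **(C1)** $(1,q_0)\sim_{z_0}(2,q_0)$.
- **(C2)** If $c$ is an open move from $z$ to $z'$ and $\theta\sim_z\theta'$, then $\theta\cdot c\sim_{z'}\theta'\cdot c$.
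- **(C3)** No class contains both an accepting and a non-accepting token.

*Proof.* ($\Leftarrow$) By (C1) and (C2), the two initial tokens remain equivalent along every open path from $z_0$. By (C3) and Lemma 1, there is no confusable pair.

($\Rightarrow$) Let $\theta\sim_z\theta'$ mean that the images of the two tokens agree on acceptance along every open path from $z$, including the empty path. This is an equivalence relation satisfying (C2) and (C3). Certification and Lemma 1 give (C1). ∎

Thus a partition of $2q$ tokens replaces a relation with $q^2$ entries. This works because the two walks must receive *equal* verdicts, and equality is transitive.

## V. Hardness of Certification

We first establish the upper bounds that the reduction will match.

### A. Upper bounds

**Theorem 1.** CERT can be decided in time $\tilde O(qm^2)$. If $M$ does not certify, there is a confusable pair in which both walks have fewer than $2qn^2$ edges.

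*Proof.* List the open moves. At each twin vertex, keep a union–find structure on $U$, created with singleton classes when first needed. Start a work list with the triple $(z_0,(1,q_0),(2,q_0))$. Repeatedly remove a triple $(z,\theta,\theta')$ and proceed as follows.

1. If the tokens disagree on acceptance, answer No.
2. If they are already in the same class at $z$, discard the triple.
3. Otherwise, merge their classes. For each open move $c$ from $z$ to some $z'$, add $(z',\theta\cdot c,\theta'\cdot c)$ to the list.

If the list empties, answer Yes. The final partitions then satisfy (C1) and (C3). They satisfy (C2) on the merged pairs, and hence on the equivalence relations those pairs generate. By Lemma 2, $M$ certifies.

Every triple arises from an open path from $z_0$, so an answer of No yields a confusable pair. Each move of that path was generated by a different merge. There are fewer than $2q$ merges at each twin vertex, which gives the length bound.

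For the same reason, each open move is used fewer than $2q$ times. With $K$ open moves, the procedure takes time $\tilde O(q(K+1))$, and $K=O(m^2)$. ∎

In a two-way world, the silent edges can be eliminated first.

**Theorem 2.** In two-way worlds, CERT can be decided in time $\tilde O(qmf)$.

*Proof.* Consider the itinerary states reached by walks ending at $v$. Identify two of them if they accept the same paths from $v$, and let $Q_v$ be the set of classes. Each edge $e$ from $v$ to $v'$ induces a map $\delta_e:Q_v\to Q_{v'}$.

Language equivalence of the states of a partial DFA can be computed in time nearly linear in its numbers of states, letters, and transitions [18]. Applying this to the product of $\mathcal G$ and $\mathcal I$ gives all these sets and maps in time $\tilde O(qm)$.

If $M$ certifies, then

$(*)$ walks with the same observation sequence and the same endpoint reach the same class.

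Otherwise, a distinguishing continuation would make them a confusable pair.

Silent edges come in opposite pairs. Choose a root and a spanning tree in each component of the silent subgraph. Let $\rho_v:Q_v\to Q_{\mathrm{root}(v)}$ be the map along the tree path from $v$ to its root. Working outward from the roots, we compute each $\rho_v$ in time $O(q)$. Now test two conditions:

- **(T1)** $\rho_{v'}\circ\delta_e=\rho_v$ for every silent edge $e$ from $v$ to $v'$.
- **(T2)** Every $\rho_v$ is a bijection that preserves acceptance.

Both are necessary for certification. Condition (T1) follows from $(*)$. Also by $(*)$, a silent round trip between $v$ and its root, starting at either end, acts as the identity, so $\rho_v$ is a bijection. Finally, a silent extension of a walk cannot change its verdict. We therefore answer No if either test fails.

Otherwise, delete the silent edges and contract each silent component to its root. Let a remaining edge $e$ from $v$ to $v'$ act by $\rho_{v'}\circ\delta_e\circ\rho_v^{-1}$. At each root, number the accepting classes within $1,\dots,q$ and the others within $q+1,\dots,2q$. Completing the transitions arbitrarily gives an itinerary with $2q$ states. Its initial state is the image under $\rho_{v_0}$ of the class of $q_0$.

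By (T1) and induction, a walk that ends at $v$ in class $P$ contracts to a walk that ends in state $\rho_v(P)$. By (T2), the verdict is unchanged, and so is the observation sequence. Every contracted walk arises in this way, because silent components are strongly connected. Hence the two instances have the same answer.

The contracted world has no silent edges. Its open moves are the pairs of edges with the same nonempty observation. Such edges share a sensor, so there are at most $mf$ open moves, and sorting the edges by observation lists them. The procedure of Theorem 1 finishes in time $\tilde O(qmf)$. ∎

### B. A world that encodes constraint problems

Fix $k\ge h\ge2$, and consider $k$ variables with values in $[N]=\{1,\dots,N\}$. List the $h$-element sets of variables as $J_1,\dots,J_t$. A *tuple of level $j$* is an assignment to $J_j$. Given a set $X$ of forbidden tuples, a *solution* is an assignment to all $k$ variables that contains no tuple of $X$.

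Partition the variables into blocks $K_0,K_1,K_2,K_3$ of sizes $k_0,k_1,k_1,k_3$. Construct the following instance, which does not depend on $X$.

- **Corridors.** Take each assignment $w$ to $K_0$, each *side* $i\in\{1,2\}$, and each assignment $y$ to $K_i$. For this triple, attach a corridor of $t$ new regions to $v_0$. The corridors with the same $w$ form a *wing*.
- **Doors.** At the $j$th step outward along a corridor, place one door for each level-$j$ tuple that agrees with its $w$ and $y$.
- **Sensors.** Every door for tuple $\tau$ in wing $w$ carries a beam $g_{w,\tau}$. On side 2, it also carries a beam $b_{w,\tau}$.
- **Itinerary.** Accept the walks that consist of exactly $t$ outward steps along a side-1 corridor and whose tuples agree with one another on $K_3$.

The itinerary remembers its level and the values of $K_3$ seen so far, and it has one dead state. Consequently,

$$m\le4tN^{k_0+k_1+h},\qquad f\le4N^{k_1},\qquad q\le(t+2)N^{k_3}. \tag{1}$$

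Let $M_X$ consist of all beams $g_{w,\tau}$, together with those $b_{w,\tau}$ for which $\tau\in X$.

**Lemma 3.** $M_X$ certifies the itinerary if and only if $X$ has no solution.

*Proof.* An accepted walk has observation sequence $\{g_{w,\tau_1}\}\cdots\{g_{w,\tau_t}\}$, where $\tau_j$ has level $j$. No door is silent. Any walk with the same sequence therefore moves straight outward along one corridor of wing $w$, through doors for the same tuples. If that corridor is on side 1, the walk is also accepted.

So in a confusable pair, the rejected walk is on side 2. It triggers no selected beam $b_{w,\tau_j}$, so no $\tau_j$ is forbidden. The tuples agree on $K_0$ because of the wing, on $K_1$ and $K_2$ because of the two corridors, and on $K_3$ because of the itinerary. Together they form a solution.

Conversely, a solution specifies a wing, a corridor on each side, and a door at every level. The two resulting walks are confusable. ∎

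### C. Systems of implications

A *rule* has a set of premises, each a tuple or an auxiliary atom, and one atom as its conclusion. Starting from a set $Z$ of tuples, atoms are derived by applying rules repeatedly. The *length* of a system of rules is the total number of occurrences of tuples and atoms in it.

**Lemma 4** (after [13], [14]). Fix $h=2$ and $k\ge3$. Suppose a system derives the atom $\bot$ from $Z$ exactly when some $x\in[N]^k$ has all its tuples in $Z$. Then its length is $\Omega(N^k/\log^{2k}N)$.

*Proof.* Let the length be $s$. We may assume $s\le N^k$. By introducing new atoms, we obtain $O(s)$ atoms and $O(s)$ rules, each with at most two premises.

View a partial assignment as a set of variable–value pairs, and call it *small* if it has at most $k-1$ pairs. Put $R=\lceil C\log N\rceil$, where $C$ is a large constant depending on $k$. A *sunflower* is a family of $R$ distinct sets whose pairwise intersections all equal one set, its *core*.

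For a tuple $\tau$, let $\mathcal F_\tau$ be the family of small assignments containing $\tau$. For each atom $a$, start with $\mathcal F_a=\varnothing$. Apply the following steps until nothing new can be added.

1. If a small assignment belongs to the families of all premises of a rule, add it to the family of the conclusion.
2. If $\mathcal F_a$ contains a sunflower, add its core.
3. If $y\in\mathcal F_a$, add the small extensions of $y$.

By step 2, the minimal members of a final family contain no sunflower. The sunflower lemma [19] states that more than $i!(R-1)^i$ sets of size $i$ always contain one. Each family therefore has at most $W=k!R^k$ minimal members.

*We claim that $\mathcal F_\bot$ is empty.* Color all variable–value pairs independently and uniformly with $k-1$ colors. Call an assignment *rainbow* if its pairs have distinct colors, and let $Z$ be the set of rainbow tuples. No full assignment is rainbow, so $\bot$ is never derivable from $Z$.

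Say that an application of step 2 *fails* if its core is rainbow but none of the members of its sunflower is. Given any rainbow coloring of the core, the members are rainbow independently, each with probability at least $k^{-k}$. The failure probability is thus at most $(1-k^{-k})^R$. Only $O(s(N+1)^k)$ applications add something new. For large $C$, the probability that any of them fails is less than $k^{-k}$.

Suppose $y\in\mathcal F_\bot$. Since $y$ is rainbow with probability at least $k^{-k}$, some coloring makes $y$ rainbow and has no failure. For that coloring, induction over the steps shows that whenever a family has a rainbow member, its tuple lies in $Z$ or its atom is derivable. Hence $\bot$ is derivable, a contradiction. This proves the claim.

Now fix $x\in[N]^k$. Call a tuple or atom *supported* if its family has a member contained in $x$. The tuples of $x$ are supported and derive $\bot$, which is not supported. Some rule therefore has supported premises and an unsupported conclusion.

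For each premise of this rule, choose a minimal member of its family contained in $x$. If the union of these members were small, steps 3 and 1 would put it in the family of the conclusion. So the union equals $x$. Each rule thus accounts for at most $W^2$ assignments, and $N^k=O(sW^2)$. ∎

### D. Lower bounds

Fix $\alpha>0$ and $0<\gamma\le1$. Say that an instance has *scale* $\mu$ if

$$m\le\mu,\qquad q\le\mu^\alpha,\qquad f\le\mu^\gamma,$$

and its world is two-way, has only beams, has at most two beams per door, and becomes a tree when parallel doors are merged. Put $\sigma=1+\alpha+\gamma$, so that $qmf\le\mu^\sigma$. When $\gamma=1$, we also have $qm^2\le\mu^\sigma$.

**Theorem 3.** For every $\varepsilon>0$, the following hold on instances of scale $\mu$.

- **(a)** Under SETH, CERT cannot be decided in time $O(\mu^{\sigma-\varepsilon})$, even after polynomial-time preprocessing of $\mathcal G$ and $\mathcal I$.
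- **(b)** Under NSETH, no algorithm running in time $O(\mu^{\sigma-\varepsilon})$ outputs an ILP that is feasible exactly when a certifying selection exists.
- **(c)** Under nonuniform NSETH, the worst-case size of a smallest formulation is not $O(\mu^{\sigma-\varepsilon})$.
- **(d)** Unconditionally, the worst-case size of a smallest implication formulation is not $O(\mu^{\sigma-\varepsilon})$.

*Proof.* We may assume $\varepsilon<\min(\alpha,\gamma)$. Given $h$, fix an integer $D\ge(4h+12)/\varepsilon$. Use the construction of Section V-B with

$$\mu=N^D,\quad k_0=D-\lfloor\gamma D\rfloor,\quad k_1=\lfloor\gamma D\rfloor-h-1,\quad k_3=\lfloor\alpha D\rfloor-1.$$

The number of variables $k=k_0+2k_1+k_3$ satisfies

$$\sigma D-2h-6\le k\le\sigma D. \tag{2}$$

In particular, $k\ge D\ge\max(h,3)$. By (1), the instance has scale $\mu$ whenever $N\ge4t$. With $\eta=\varepsilon/(2\sigma)$, inequality (2) gives

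$$\mu^{\sigma-\varepsilon}\le N^{k-\varepsilon D/2}\le N^{(1-\eta)k}. \tag{3}$$

Note that $\eta$ does not depend on $h$.

Given an $h$-CNF formula on $\nu$ variables, split those variables into $k$ groups, padding if necessary, and take $N=2^{\lceil\nu/k\rceil}$. Forbid each tuple that falsifies some clause outright. Every clause involves at most $h$ groups, so the resulting set $X$ has a solution exactly when the formula is satisfiable. By Lemma 3, $M_X$ certifies exactly when the formula is unsatisfiable.

The selection $M_X$ can be computed from the formula in time $\tilde O(\mu)$, and by a circuit of that size. By (3), $\mu^{\sigma-\varepsilon}=O(2^{(1-\eta)\nu})$.

(a) Suppose such an algorithm exists. Building and preprocessing the instance takes time $O(\mu^c)=O(2^{c\nu})$, for some $c\ge1$ independent of $h$. For a formula on $\nu^*$ variables, set $\nu=\lfloor\nu^*/(2c)\rfloor$ and enumerate all assignments to $\nu^*-\nu$ of the variables. The same world and itinerary serve every resulting formula. The total time is $O(2^{\nu^*/2}+2^{\nu^*-\eta\nu})$, contradicting SETH.

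(b) Build the instance, in time $\tilde O(\mu^{1+\alpha})$, and delete all sensors outside $M_X$. A certifying selection now exists exactly when the formula is unsatisfiable. Generate the ILP, guess a solution, and check it. This takes nondeterministic time $\tilde O(2^{(1-\eta)\nu})$, contradicting NSETH.

(c) For fixed $h$, the instance depends only on $\nu$, so its formulation can be built into a circuit. The circuit computes $M_X$, guesses the auxiliary variables, and checks the inequalities. All numbers have $O(\log\mu)$ bits, so the circuit has size $\tilde O(2^{(1-\eta)\nu})$. This contradicts nonuniform NSETH.

(d) Take $h=2$ and any implication formulation. Delete the constraints that mention a beam $g_{w,\tau}$, since every $M_X$ satisfies them. Read each remaining constraint as a rule, replacing "$b_{w,\tau}$ is off" by the premise $\tau$ and the conclusion $0$ by $\bot$.

Let $Z$ be the complement of $X$. The formulation is feasible at $M_X$ exactly when $\bot$ is not derivable from $Z$. Indeed, derivable atoms are forced to equal 1, and all other atoms may be set to 0. By Lemma 3, the rules satisfy the hypothesis of Lemma 4. The size is therefore $\Omega(N^k/\log^{2k}N)$, which by (3) is not $O(\mu^{\sigma-\varepsilon})$. ∎

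Parts (c) and (d) place no limit on the time spent finding the formulation.

## VI. MSSVI via a Smaller Integer Linear Program

We first express Lemma 2 as a mathematical program and then linearize it.

### A. Mathematical programming formulation

Put $L=4q$. For each twin vertex $z$ and token $\theta$, an integer $x_{z,\theta}$ names the class of $\theta$ at $z$. It ranges over $[1,2q]$ if $\theta$ is accepting and over $[2q+1,L]$ otherwise. For each move $c$, a binary variable $o_c$ is forced to 1 when $c$ is open.

Minimize $\sum_s u_s$ subject to

$$x_{z_0,(1,q_0)}=x_{z_0,(2,q_0)} \tag{4}$$

and, for each move $c$ from $z$ to $z'$ and all tokens $\theta,\theta'$,

$$o_c+\sum_{s\in B(c)}u_s\ge1, \tag{5}$$

$$o_c=1\ \wedge\ x_{z,\theta}=x_{z,\theta'}\ \Longrightarrow\ x_{z',\theta\cdot c}=x_{z',\theta'\cdot c}. \tag{6}$$

### B. Integer linear programming formulation

Writing out (6) for every pair of tokens would restore the factor $q^2$. Instead, we sort.

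For each move, list the $2q$ records $(x_{z,\theta},x_{z',\theta\cdot c})$. Repeat records until their number is the next power of two, and feed them into a Beneš network. On $2^j$ inputs, this network has $O(j2^j)$ two-input switches and can realize every permutation [20].

Each wire carries two integers in $[1,L]$. A switch with inputs $P_0,P_1$ and outputs $P'_0,P'_1$ gets a binary variable $\xi$. For $i=0,1$, we impose coordinatewise

$$|P'_i-P_i|\le L\xi,\qquad |P'_i-P_{1-i}|\le L(1-\xi). \tag{7}$$

On consecutive output records $(y_j,y'_j)$ and $(y_{j+1},y'_{j+1})$, we impose

$$y_j\le y_{j+1},\qquad |y'_{j+1}-y'_j|\le L(y_{j+1}-y_j)+L(1-o_c). \tag{8}$$

Each absolute value abbreviates two linear inequalities.

**Theorem 4.** Constraints (4), (5), (7), and (8) are a formulation of size $O(m^2q\log 2q)$, constructible in time $\tilde O(qm^2)$.

*Proof.* Each of the $O(m^2)$ moves contributes $O(q\log2q)$ coefficients. The ranges of the class variables contribute $O(n^2q)$.

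Given a solution, declare tokens equivalent at $z$ when their variables are equal. Equation (4) gives (C1), and the ranges give (C3). By (7), the outputs of each network are a permutation of its inputs. For an open move, (5) forces $o_c=1$. Then (8) makes records with equal first coordinates consecutive and forces their second coordinates to agree. This is (C2), so the selection certifies.

Conversely, take a certifying selection and the partitions from Lemma 2. At each twin vertex, give distinct classes distinct numbers in the required ranges. Set $o_c=1$ exactly for the open moves, and set each network to sort by the first coordinate. All constraints hold. ∎

**Corollary 1.** Every instance with a two-way world has a formulation of size $\tilde O(qmf)$.

*Proof.* A random-access computation of $T$ steps on $O(\log T)$-bit words, with input length $\tilde O(T)$, can be simulated by a nondeterministic circuit of size $\tilde O(T)$ [8], [21]. Apply this to Theorem 2 with $\mathcal G$ and $\mathcal I$ fixed. Then express each gate by a constant number of inequalities in binary variables. ∎

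By Theorem 3(c), the exponents in both size bounds are optimal under nonuniform NSETH.

## VII. Case Studies

### A. Case study 1: Two ring corridors

One might hope to test a selection by examining only short walks. The following example shows that the length bound in Theorem 1 is tight up to a constant factor.

Let $B\ge2$ be a power of two, let $A=B-1$, and let $C$ be odd. Build two rings, with $3A$ and $3B$ regions. Starting from a base region of each ring, guard its doors by beams $0,1,2,0,1,2,\dots$ in order. Join each base to $v_0$ by a door with beam *in*, and to its own dead-end room by a door with beam *out*.

The itinerary is to enter the first ring, make a positive multiple of $C$ forward laps, and stop in the dead-end room. A lap counter with values $0,\dots,C$, an accepting state, and a dead state suffice. Thus $n=6B$ and $q=C+3$.

Select all five beams. An accepted walk with $j$ laps produces the sequence $\mathit{in}\,(012)^{Aj}\,\mathit{out}$. This sequence forces forward motion around one of the two rings. The second ring can produce it exactly when $B$ divides $Aj$. Since $A$ and $C$ are odd, the least admissible $j$ is $BC$. The shortest undetectable deviation therefore has $3ABC+2$ edges.

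**Corollary 2.** The worst-case length of a shortest undetectable deviation is $\Theta(qn^2)$, even in planar two-way worlds with five beams.

### B. Case study 2: Two itineraries

A *discrimination constraint* [3] requires that no walk accepted by $\mathcal I$ have the same observation sequence as a walk accepted by a second itinerary $\mathcal I'$. Let both itineraries have at most $q$ states. The method of [1], using one product for each, gives an implication formulation of size $O(q^2m^2)$. Here the verdicts need not be equal, and the saving of Section IV is lost.

**Corollary 3.** For discrimination constraints, all four parts of Theorem 3 hold, under their respective assumptions, with $\gamma=1$ and $\sigma=2+2\alpha$.

*Proof.* Add a block $K_4$ of $k_3$ variables to the construction. Let $\mathcal I'$ accept the walks of $t$ outward steps on side 2 whose tuples agree on $K_4$. As in Lemma 3, walks from the two itineraries with equal observations under $M_X$ exist exactly when $X$ has a solution. Now $k=k_0+2k_1+2k_3$ satisfies (2) for the new $\sigma$, and the rest of the proof is unchanged. ∎

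For this more general problem, the program of [1] thus has optimal exponents among implication formulations, unconditionally.

## VIII. Conclusion

With boundedly many events per edge, the test and the integer program for itinerary validation can each shed a factor of nearly $q$. In two-way worlds, they can also replace one factor of $m$ by the largest number of edges that a sensor covers. Under SETH for time, and nonuniform NSETH for size, no further polynomial saving is possible, even in tree-shaped floor plans.

These results concern asymptotic size, and we make no claim about solver performance. Two questions remain. For a single itinerary, the worst-case size of the best implication formulation lies between $(qm^2)^{1-\varepsilon}$ and $O(q^2m^2)$, and we do not know where. We also do not know the complexity of CERT in one-way worlds where each sensor covers a single edge.
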